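\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\dist}[1]{\|#1\|_{\mathbb T}}

\title{Sharp Bounds on the Gradient Variance for High-frequency Functions and Modular Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variance of the gradient over a random target measures how much a gradient method can learn about that target. Takhanov et al.\ bounded it by $\tilde O(A^{-1/2})$ for waves $\psi(ax)$ with $0\le a<A$, and by $\tilde O(p^{-1/2})$ for multiplication modulo $p$. They asked for sharper bounds.

We find the optimal bound for each profile $\psi$ of bounded variation. For piecewise Lipschitz $\psi$, it has order $(\log\log A)^2/A$ if $\psi$ jumps at a rational point and order $(\log\log\log A)^2/A$ if $\psi$ jumps only at Diophantine points. It is $O(1/A)$ exactly when there are no jumps. We also find the best asymptotic constant valid for all profiles, which is one third of the constant supplied by GCD sums.

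For the bit of a modular product in position $s$ from the nearer end, we prove the bound $O(s^2(s+\log\log p)^2/p)$ for almost all primes. It is sharp for any fixed low bit. For most primes it is also sharp when $s\asymp\log\log p$, where the order is $(\log\log p)^4/p$.
\end{abstract}

\noindent\textbf{Keywords:} gradient variance, barren plateau, dilated functions, modular multiplication, character sums

\section{Introduction}
Training cannot single out a target if nearly all targets produce nearly the same gradient. Shalev-Shwartz, Shamir and Shammah~\cite{SSS} and Shamir~\cite{Sh} turned this observation into a method for proving hardness. One bounds the variance of the gradient over a random target, uniformly in the architecture.

Takhanov, Tezekbayev, Pak, Bolatov and Assylbekov~\cite{T} applied the method to one-dimensional waves and to the maps $x\mapsto ax\bmod p$. Up to logarithms, their bounds are the inverse square root of the size of the class. Their experiments suggested the inverse of the size itself, and they left a sharper bound as an open problem. We show that the best bound valid for all models is governed by arithmetic. For waves it depends on the positions of the jumps of the profile. For modular multiplication it depends on which bit is being learned.

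Section~\ref{main} describes the results. Section~\ref{real} treats the real line. Section~\ref{periodic} develops general bounds for $p$-periodic functions, and Section~\ref{appl} applies them to modular multiplication.

\subsection{Related Work}
The largest possible variance is essentially a squared operator norm; see, for example, \cite{MS}. Known norm estimates therefore already improve on \cite{T}, and we take them as our benchmark. A different approach, through approximate pairwise independence, is developed in \cite{Tak}.

On the real line, the Gram matrix of the waves is dominated by a multiple of $(\gcd(a,b)^2/ab)$. Following G\'al~\cite{Gal}, its norm was determined by Hilberdink~\cite{Hil} and, in the worst case over sets of frequencies, by Lewko and Radziwi\l\l~\cite{LR}. For a profile of variation $V$, these results bound the normalized variance by
\begin{equation}\label{gcd}
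\Big(\frac{2e^{2\gamma}}{\pi^2}+o(1)\Big)\frac{V^2(\log\log A)^2}{A},
\end{equation}
and they give its asymptotics for the sawtooth. The domination discards the phases of the Fourier coefficients, which we retain. We borrow from \cite{LR} the use of a random multiplicative function and the splitting by largest prime factor. We are then led to exponential sums with multiplicative coefficients, a subject of \cite{MV,GS} and recently of \cite{GL,Gou}. The factor $2/\sqrt3$ and the extremal interval $[1/3,2/3]$ below have counterparts in the work of Granville and Soundararajan~\cite{GS} on character sums.

Modulo $p$, the spectral estimate \cite[Lemma 9]{TDL} implies the bound $O(\log^2p/p)$ for the last bit. Combined with the Fourier estimates of \cite{T}, the same argument gives $O(s^2\log^2p/p)$ for a general bit. These bounds are of P\'olya--Vinogradov type, like those of Shao~\cite{Shao} and Hanson~\cite{Han} for generalized progressions and Bohr sets. The whole output and the last bit reduce to extreme values of $L(1,\chi)$, where the order $\log\log p$ has been familiar since Littlewood. Our contribution here concerns general bits. The upper bound uses a reduction to smooth numbers as in \cite{MV,GS}. The lower bound prescribes many character values, an idea used by Montgomery~\cite{Mon} and Tardy~\cite{Tar} to gain one factor $\log\log p$ in mixed character sums. In our sums the gain is $(\log\log p)^2$.

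\subsection{Notation}
The letters $p>2$ and $q$ denote primes, $\gamma$ is Euler's constant, $e(x)=e^{2\pi ix}$, and $\dist x$ is the distance from $x$ to $\Z$. We write $P(n)$ for the largest prime factor of $n$, with $P(1)=1$, and call $n$ \emph{$y$-smooth} if $P(n)\le y$. The exponent of $q$ in $n$ is $v_q(n)$, and $\Omega(n)=\sum_qv_q(n)$. Mertens' theorem states that
\[
Z(y):=\sum_{P(n)\le y}\frac1n=e^\gamma\log y+O(1).
\]
The letter $f$ always denotes a completely multiplicative function with $|f|=1$. A real $\alpha$ is \emph{Diophantine} if $\dist{n\alpha}\ge cn^{-C}$ for some $c,C>0$ and all $n\ge1$. Almost all reals and all real algebraic irrationals are Diophantine. Implied constants are absolute unless indicated otherwise.

\section{Main results}\label{main}
Let $\psi:\R\to\R$ be 1-periodic, with mean zero and variation $V<\infty$ over a period. Put $h_a(x)=\psi(ax)$. For a model $\eta(\mathbf w,x)$ let $g=\nabla_{\mathbf w}\eta$. Denote by $\Lambda_A(\psi)$ the least number such that, for every model and every $\mathbf w$,
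\[
\Var_{a\sim\{0,\dots,A-1\}}\big[\nabla_{\mathbf w}\|\eta(\mathbf w,\cdot)-h_a\|^2_{L_2[0,1]}\big]\le\Lambda_A(\psi)\int_0^1|g|^2dx.
\]
The variance of a vector is the sum of the variances of its coordinates. Theorem 1 of \cite{T} says that $\Lambda_A(\psi)\ll V^2A^{-1/2}(\log A)^{5/2}$.

Theorem~\ref{formula} computes $\sqrt{A\Lambda_A(\psi)}$ with an additive error $O(V)$, uniformly in $\psi$. For piecewise Lipschitz profiles, Theorem~\ref{jumps} deduces that
\[
A\Lambda_A(\psi)=\begin{cases}
(C_\psi+o(1))(\log\log A)^2&\text{if $\psi$ jumps at a rational point},\\
(C_\psi+o(1))(\log\log\log A)^2&\text{if $\psi$ has jumps, all at Diophantine points},\\
O_\psi(1)&\text{if $\psi$ has no jumps},
\end{cases}
\]
with $C_\psi>0$. For every fixed $\psi$ of bounded variation it gives
\[
\Lambda_A(\psi)\le\Big(\frac{2e^{2\gamma}}{3\pi^2}+o(1)\Big)\frac{V^2(\log\log A)^2}{A}.
\]
This improves \eqref{gcd}, and the constant is attained.

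For $t:\Z_p\to\R$, define $\Lambda_p(t)$ in the same way, with targets $t(ax)$ and with $a,x$ uniform on $\Z_p^\ast$. Let $p$ have $B$ binary digits. For $1\le r\le B$ put
\[
t_r(x)=(-1)^{\lfloor x/2^{r-1}\rfloor}\quad(0\le x<p),\qquad s=\min(r,B+1-r).
\]
The bound of \cite{T} for this bit has order $s\log p/\sqrt p$. Theorem~\ref{bits} gives
\[
\frac{\min(s,\log\log p)^4}{p}\ll_\varepsilon\Lambda_p(t_r)\ll\frac{s^2(s+\log\log p)^2}{p}.
\]
The upper bound holds for all $r$ at once, outside a set of $O(X^{4/5})$ primes up to $X$. The lower bound holds for $s\ge s_0(\varepsilon)$, outside a proportion $\varepsilon$ of the $B$-digit primes. For the whole output the order is $(\log\log p)^2/p$ for almost all $p$ (Theorem~\ref{whole}). Thus one inner bit typically admits a larger variance than the entire standardized product.

\begin{remark}
These statements are unconditional. For the whole output and for $r\le B/2$, we also remove the exceptional primes from the upper bound by using
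\begin{equation}\tag{Z}
\text{no Dirichlet $L$-function has a zero with real part greater than $7/8$.}
\end{equation}
This is part of Theorem 1.1 of the recent preprint \cite{OAI}. We mark every use of it.
\end{remark}

\begin{remark}
For bits, \cite{T} uses a loss $\ell(y\eta)$ with $\ell$ 1-Lipschitz. If $y=\pm1$, then
\[
2y\ell'(y\eta)=\ell'(\eta)-\ell'(-\eta)+y\big(\ell'(\eta)+\ell'(-\eta)\big).
\]
So the gradient is a constant plus $\E_x[t_r(ax)\tilde g(x)]$ with $|\tilde g|\le|g|$. The optimal constant over these losses is therefore $\Lambda_p(t_r)/4$, attained for linear $\ell$.
\end{remark}

\begin{remark}
Suppose that $\|g\|_{L_2}\le1$ for all $\mathbf w$. As in \cite{Sh}, let an oracle return the gradient averaged over $a$ whenever that is within $\tau$ of the true gradient. By Chebyshev's inequality, its first $T$ answers are all of this kind, except with probability $T\Lambda_A/\tau^2$. For $\tau=A^{-1/3}$ this covers $A^{1/3-o(1)}$ iterations, against $A^{1/6-o(1)}$ in \cite{T}. The same applies modulo $p$.
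\end{remark}

\section{Waves on the real line}\label{real}
Let $b(n)=(\hat\psi(n),\hat\psi(-n))\in\mathbb C^2$, so that $|b(n)|\le V/n$ in the Euclidean norm. Define
\[
M_\psi(y)=\sup_f\Big|\sum_{P(n)\le y}f(n)b(n)\Big|.
\]
By Mertens' theorem, multiplying $y$ by a constant changes $M_\psi(y)$ by $O(V)$.

\begin{theorem}\label{formula}
For $A\ge8$ we have $\frac12\sqrt{A\Lambda_A(\psi)}=M_\psi(\log A)+O(V)$. The same formula holds for the norm of the map $T_Ac=\sum_{1\le a<A}c_ah_a$ from $\ell_2$ to $L_2[0,1]$.
\end{theorem}

\begin{proof}
The part of the gradient that depends on $a$ is $-2\int h_ag$. Since linear models $\eta=wg(x)$ are allowed,
\[
\Lambda_A(\psi)=4\sup_{\|g\|=1}\Var_a\langle h_a,g\rangle,
\]
where $g$ is now scalar. Hence $\frac12\sqrt{A\Lambda_A}$ is the norm of $c\mapsto\sum_{0\le a<A}c_ah_a$ on vectors with sum zero. We have $|h_0|\le V$, and Parseval's identity gives
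\[
\Big\|\sum_{1\le a<A}h_a\Big\|^2\ll V^2\sum_{1\le a,a'<A}\frac{\gcd(a,a')^2}{aa'}\le V^2\sum_{d<A}\Big(1+\log\frac Ad\Big)^2\ll V^2A.
\]
So dropping the condition on the sum, and then the column $h_0$, changes the norm by $O(V)$. It remains to estimate $\|T_A\|$, which is the same over $\R$ and over $\mathbb C$.

We may assume that $A$ is large. Put $y=c_0\log A$ with a small absolute $c_0>0$. Let $S_n$ be the isometry of $\ell_2(\mathbb N)$ that sends the $a$th basis vector to the $(na)$th. In Fourier coordinates,
\[
T_Ac=\sum_{n\ge1}b(n)\otimes S_nc=T'c+T''c,
\]
where $T'$ collects the $y$-smooth $n$.

\emph{The operator $T''$ has norm $O(V)$.} Let $k$ run over the integers greater than 1 with no prime factor $\le y$, and put $u=\sum_kS_k|c|/k$. Coordinatewise, $T''c$ is dominated by $V\sum_{P(m)\le y}S_mu/m$. Hence $\|T''c\|\le VZ(y)\|u\|$. By Cauchy--Schwarz,
\[
u_j^2\le D_j\sum_{ak=j}|c_a|^2\frac{y^{\Omega(k)}}{k^2},\qquad D_j=\sum_{k\mid j}y^{-\Omega(k)}.
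\]
If $j=ak$ with $a<A$, then $j$ has at most $\nu=\log A/\log y+\Omega(k)$ prime factors above $y$. Thus $D_j\le e^{2\nu/y}-1\ll2^{\Omega(k)}/\log y$. It follows that
\[
\|u\|^2\ll\frac{\|c\|^2}{\log y}\Big(\prod_{q>y}\big(1-2y/q^2\big)^{-1}-1\Big)\ll\frac{\|c\|^2}{\log^2y},
\]
which proves the claim.

\emph{Upper bound for $T'$.} Choose the $f(q)$ independently and uniformly on the unit circle. The $f(n)$ are then orthonormal, so
\[
\|T'c\|^2=\E\,\Big|\sum_{P(n)\le y}f(n)b(n)\Big|^2\Big|\sum_ac_af(a)\Big|^2\le M_\psi(y)^2\|c\|^2.
\]

\emph{Lower bound for $T'$.} Fix $f$. For $q\le y$ let $K_q=\lfloor\sqrt{y/q}\rfloor$, and let $\rho_q$ be the sequence $\max(0,K_q-|v-K_q|)$, $v\ge0$, normalized in $\ell_2$. It differs from its shift by $O(1/K_q)$ in norm. Define a unit vector supported on $y$-smooth integers by
\[
c_a=\overline{f(a)}\prod_{q\le y}\rho_q(v_q(a)).
\]
On its support $\log a\le2\sum_{q\le y}K_q\log q\ll y$, so $a<A$ if $c_0$ is small. Also $\|S_qc-f(q)c\|\ll\sqrt{q/y}$. Telescoping over the prime factors of $n$ gives $\|S_nc-f(n)c\|\ll\sum_qv_q(n)\sqrt{q/y}$ for $y$-smooth $n$. Since $\sum_{P(n)\le y}v_q(n)/n=Z(y)/(q-1)$,
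\[
\Big\|T'c-\sum_{P(n)\le y}f(n)b(n)\otimes c\Big\|\ll\frac{VZ(y)}{\sqrt y}\sum_{q\le y}q^{-1/2}\ll V.
\]
Taking the supremum over $f$ completes the proof.
\end{proof}

We say that $\psi$ jumps at $\alpha$ if $\psi(\alpha+)\ne\psi(\alpha-)$.

\begin{theorem}\label{jumps}
Fix $\psi$ and let $A\to\infty$.
\begin{itemize}
\item[(a)] The limit $\kappa(\psi)=\lim_{y\to\infty}M_\psi(y)/Z(y)$ exists, and
\[
A\Lambda_A(\psi)=(4e^{2\gamma}\kappa(\psi)^2+o(1))(\log\log A)^2.
\]
It depends only on the jumps at rational points, and it is positive if and only if there is such a jump.
\item[(b)] We have $\kappa(\psi)\le V/(\sqrt6\,\pi)$, with equality for $\psi=\mathbf 1_{[1/3,2/3)}-1/3$.
\item[(c)] If $\psi$ has any jump, then $A\Lambda_A(\psi)\gg_\psi(\log\log\log A)^2$.
\item[(d)] Let $\psi$ be Lipschitz on each of finitely many intervals that partition a period. If it has no jumps, then $A\Lambda_A(\psi)\ll_\psi1$. If it has jumps, all at Diophantine points, then $A\Lambda_A(\psi)/(\log\log\log A)^2$ has a finite positive limit.
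\end{itemize}
\end{theorem}

We need three classical facts. The first is Daboussi's theorem in its uniform form~\cite{MV}: for irrational $\alpha$, $\sum_{n\le x}F(n)e(n\alpha)=o(x)$ uniformly over multiplicative $F$ with $|F|\le1$. The second is Vinogradov's theorem that $(q\theta)_q$ is equidistributed modulo 1 for irrational $\theta$. Detecting a congruence by additive characters, it gives, for fixed $d$,
\begin{equation}\label{equi}
\sum_{q\le y,\ q\equiv1\ (d)}\frac{e(q\theta)}q=o(\log\log y).
\end{equation}
The third is the estimate \cite[Ch.~25]{Dav}, valid if $|\theta-h/d|\le d^{-2}$ and $\gcd(h,d)=1$:
\begin{equation}\label{vino}
\sum_{q\le x}e(q\theta)\log q\ll\big(xd^{-1/2}+x^{4/5}+\sqrt{xd}\big)\log^4x.
\end{equation}

\begin{lemma}\label{dioph}
If $\alpha$ is Diophantine, $K\ge1$ and $y\ge3$, then uniformly in $f$,
\[
\sum_{q\le y}\frac1q\Big|\sum_{m>K,\ P(m)\le q}\frac{f(m)e(mq\alpha)}m\Big|^2\ll_\alpha\frac{\log\log y}K+1.
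\]
\end{lemma}

\begin{proof}
Expand the square. The diagonal satisfies the stated bound. Let $z$ be a large power of 2 and $L=\log z$. It suffices to show that the off-diagonal terms with $z<q\le2z$ contribute $O_\alpha(L^{-3})$. Their contribution is at most
\[
2\sum_{\substack{m<m'\\P(mm')\le2z}}\frac1{mm'}\max_{J}\Big|\sum_{q\in J}\frac{e(q(m'-m)\alpha)}q\Big|,
\]
where $J$ runs over subintervals of $(z,2z]$. The inner sum is always $O(1)$. Since $\sum_{P(m)\le2z}m^{-1+1/L}\ll L$, the pairs with $m'>e^{L^2}$ contribute $O(L^2e^{-L})$.

For $1\le d\le L^{16}$ let $H_d=\{h\in\Z:\dist{dh\alpha}\le L^{16}/z\}$. If $m'-m$ lies in no $H_d$, Dirichlet's approximation theorem lets us apply \eqref{vino} with $L^{16}<d\le z/L^{16}$. The inner sum is then $O(L^{-5})$ by partial summation, so these pairs contribute $O(L^{-3})$.

Finally, $H_d$ contains 0, and its elements are $\gg_\alpha z^c$ apart for some $c=c(\alpha)>0$. So for fixed $m$ and $d$, the sum of $1/m'$ over $m<m'\le e^{L^2}$ with $m'-m\in H_d$ is $O_\alpha(L^2z^{-c})$. The remaining pairs therefore contribute $O_\alpha(L^{19}z^{-c})$.
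\end{proof}

\begin{proof}[Proof of Theorem~\ref{jumps}]
By Theorem~\ref{formula}, it suffices to study $M_\psi$. For a finite real measure $\mu$ on $\R/\Z$, define $M_\mu$ and $\kappa(\mu)$ using $b(n)=(\hat\mu(n),\hat\mu(-n))/(2\pi n)$. Then $M_\psi=M_{d\psi}$. The quantity $M_\mu(y)$ is a seminorm in $\mu$, with
\[
M_\mu(y)\le\int M_{\delta_\alpha}(y)\,d|\mu|(\alpha),\qquad M_{\delta_\alpha}(y)\le\frac{Z(y)}{\sqrt2\,\pi}.
\]

\emph{Irrational points.} Let $\alpha$ be irrational and fix $U$. By Daboussi's theorem and partial summation, the terms $n\le y^U$ of $\sum_{P(n)\le y}f(n)e(n\alpha)/n$ contribute $o(\log y)$, uniformly in $f$. The other terms contribute $O(Z(y)/U)$, because $\sum_{P(n)\le y}(\log n)/n\ll Z(y)\log y$. Hence $\kappa(\delta_\alpha)=0$. By dominated convergence, we may discard all of $\mu$ except its rational atoms when computing $\kappa$.

\emph{Rational points.} Let $d\alpha\in\Z$ and $y\ge d$. Write $n=mk$, where $m\mid d^\infty$ and $\gcd(k,d)=1$. Expanding in Dirichlet characters $\xi$ modulo $d$ gives
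\begin{equation}\label{expand}
\sum_{P(n)\le y}\frac{f(n)e(n\alpha)}n=\sum_\xi I_\xi(\alpha)E_\xi,
\end{equation}
where
\[
I_\xi(\alpha)=\frac1d\sum_{m\mid d^\infty}\frac{f(m)}m\sum_{k\bmod d}\bar\xi(k)e(mk\alpha),\qquad
E_\xi=\frac d{\varphi(d)}\prod_{q\le y,\ q\nmid d}\Big(1-\frac{f(q)\xi(q)}q\Big)^{-1}.
\]
Here $|I_\xi|\le1$ and $|E_\xi|\le Z(y)$. We can make $E_\xi=Z(y)$ without changing $I_\xi$, by setting $f(q)=\bar\xi(q)$ for $q\nmid d$. For $\xi\ne\xi'$, Mertens' theorem in progressions gives
\[
|E_\xi E_{\xi'}|\ll_d\exp\sum_{q\le y}\frac{|\xi(q)+\xi'(q)|}q=o(Z(y)^2).
\]
So all but the largest $E_\xi$ are $o(Z(y))$, uniformly in $f$. For $\mu$ supported on $d^{-1}\Z/\Z$ we obtain
\begin{equation}\label{kappa}
\kappa(\mu)=\frac1{2\pi}\sup_{\xi,f}\Big|\int\big(I_\xi(-\alpha),I_\xi(\alpha)\big)d\mu(\alpha)\Big|.
\end{equation}
Approximation in total variation now shows that $\kappa(\mu)$ exists for every $\mu$.

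Write $\xi=\prod_{q\mid d}\xi_q$ and $\alpha\equiv\sum_{q\mid d}\alpha_q\pmod1$, where $\alpha_q$ has denominator $q^j$ with $j=j_q(\alpha)$. The Chinese remainder theorem gives $I_\xi(\alpha)=\prod_{q\mid d}I_q(\alpha)$ with
\[
I_q(\alpha)=\Big(1-\frac1q\Big)\sum_{v\ge0}\Big(\frac zq\Big)^v\E_k\big[\bar\xi_q(k)e(q^vk\alpha_q)\big],\qquad z=f(q)\prod_{q'\mid d,\ q'\ne q}\xi_{q'}(q).
\]
Here $k$ is a uniform unit modulo $q^{v_q(d)}$. Note that $|I_q|\le1$, and that $z$ has modulus 1 and does not depend on $\alpha$. If $\xi_q$ has conductor $q^c>1$, only the term $v=j-c$ can be nonzero, and it is a Gauss sum. In that case $|I_q|\le q^{-c/2}\le1/\sqrt3$. If $\xi_q$ is principal, the expectation is 1 for $v\ge j$, is $-1/(q-1)$ for $v=j-1$, and vanishes otherwise. Thus
\begin{equation}\label{local}
I_q=\frac{q-1}{q-z}\quad(j=0),\qquad I_q=\Big(\frac zq\Big)^{j-1}\frac{z-1}{q-z}\quad(j\ge1).
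\end{equation}

\emph{Positivity in (a).} Take $f=1$ in \eqref{expand}. Only the principal character matters, and then $z=1$ in \eqref{local}. Together with the irrational case, this shows that $\sum_{P(n)\le y}e(n\theta)/n=o(Z(y))$ for all $\theta\notin\Z$. By dominated convergence,
\begin{equation}\label{atom}
\sum_{P(n)\le y}\frac{\hat\mu(n)e(n\alpha)}n=(\mu(\{\alpha\})+o(1))Z(y).
\end{equation}
If $d\alpha\in\Z$, then $e(n\alpha)$ is a linear combination of the functions $\mathbf 1_{h\mid n}\,\xi(n/h)$, with $h\mid d$ and $\xi$ a character modulo $d/h$. Each of these has the form $\prod_q\phi_q(v_q(n))$. For $q\nmid d$ we have $\phi_q(v)=\xi(q)^v$. For $q\mid d$, the sequence $\phi_q$ is a finitely supported sequence plus a multiple of $z^v$ with $|z|=1$. It is therefore the moment sequence of a finite complex measure on the unit circle. Taking products, we get $e(n\alpha)=\int f(n)\,d\nu(f)$ for a finite complex measure $\nu$. So the left side of \eqref{atom} is $O_\alpha(M_\mu(y))$, and $\kappa(\mu)\gg_\alpha|\mu(\{\alpha\})|$.

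\emph{Part (b).} We claim that $|I_\xi(\alpha)-I_\xi(\beta)|\le2/\sqrt3$ for $\alpha,\beta\in d^{-1}\Z$. This is clear for nonprincipal $\xi$, so let $\xi$ be principal. In \eqref{local}, the numbers $x_0=(q-1)/|q-z|$ and $x_1=|z-1|/|q-z|$ satisfy $x_0^2+qx_1^2=1$. If $j_q(\alpha)\ne j_q(\beta)$ for some odd $q$, then
\[
|I_\xi(\alpha)|+|I_\xi(\beta)|\le\max\big(x_0+x_1,(1+1/q)x_1\big)\le\sqrt{1+1/q}\le2/\sqrt3.
\]
Otherwise only the factors at 2 can differ. Their difference is 0 if the exponents agree, and has modulus 1 if the exponents are 0 and 1. In all other cases it is at most $\max(x_0+x_1/2,3x_1/2)\le\sqrt{9/8}$. This proves the claim.

By \eqref{kappa}, $\kappa(\delta_\alpha-\delta_\beta)\le2/(\sqrt6\pi)$. This also holds if $\alpha$ or $\beta$ is irrational, since then $\kappa\le1/(\sqrt2\pi)$. The positive and negative parts $\mu_\pm$ of $d\psi$ have the same mass $m\le V/2$. If $m>0$, then $d\psi=m^{-1}\iint(\delta_\alpha-\delta_\beta)\,d\mu_+(\alpha)d\mu_-(\beta)$, and dominated convergence gives the inequality. For the quadratic character modulo 3 we have $I_\xi(1/3)=-I_\xi(2/3)=i/\sqrt3$, which gives the case of equality.

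\emph{Part (c).} We first apply an argument of Bohr. Fix $m$. For $q>m$ let $f(q)=z\omega_q$, where $|\omega_q|=1$ and $\omega_q\hat\psi(mq)\ge0$. Let $z$ and the $f(q)$ with $q\le m$ be independent and uniform on the circle. Averaging $\overline{zf(m)}\sum_{P(n)\le y}f(n)\hat\psi(n)$ yields
\begin{equation}\label{bohr}
\sum_{m<q\le y}|\hat\psi(mq)|\le M_\psi(y).
\end{equation}
Let $\mu=d\psi$ have an atom at $\alpha$, and put $G(n)=\sum_{\theta\in\mathbb Q/\Z}\mu(\{\alpha+\theta\})e(-n\theta)$. The mean value of $G$ is $\mu(\{\alpha\})$, so $G(m)\ne0$ for some $m\ge1$. By absolute convergence there is a $d$ such that $|G(mq)-G(m)|\le|G(m)|/2$ whenever $q\equiv1\pmod d$. By \eqref{equi} and dominated convergence,
\[
\sum_{q\le y,\ q\equiv1\ (d)}\frac{\hat\mu(mq)e(mq\alpha)-G(mq)}q=o(\log\log y).
\]
Hence the left side of \eqref{bohr} is $\gg_\psi\log\log y$.

\emph{Part (d).} Here $d\psi$ is a finite sum $\mu=\sum_jJ_j\delta_{\alpha_j}$ plus a measure with bounded density. By Cauchy--Schwarz and Parseval, the latter contributes $O_\psi(1)$ to $M_\psi$. This settles the case without jumps.

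In the sum defining $M_\mu$, write $n=mq$ with $q=P(n)$. By Lemma~\ref{dioph} and Cauchy--Schwarz, the terms with $m>K$ contribute $O_\psi(K^{-1/2}\log\log y+\sqrt{\log\log y})$. In the terms with $m\le K$, the values $f(q)$ for $q>K$ can be chosen freely. Up to $O_{\psi,K}(1)$, the supremum for these terms is thus
\begin{equation}\label{trunc}
\sup_{f,\ |z_1|^2+|z_2|^2=1}\ \sum_{q\le y}\frac1q\Big|\sum_{m\le K}\frac{f(m)}{2\pi m}\sum_jJ_j\big(z_1e(-mq\alpha_j)+z_2e(mq\alpha_j)\big)\Big|.
\end{equation}
The points $(q\alpha_j)_j$, weighted by $1/q$, have a limiting distribution on the torus. Indeed, all their Fourier coefficients converge, by \eqref{equi} and by Mertens' theorem in progressions. The functions averaged in \eqref{trunc} form a bounded equicontinuous family. So \eqref{trunc} divided by $\log\log y$ converges for each $K$. Letting $K\to\infty$ shows that $M_\psi(y)/\log\log y$ has a finite limit, which is positive by (c).
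\end{proof}

\section{Periodic functions on $\Z$}\label{periodic}
For $t:\Z_p\to\R$ and a Dirichlet character $\chi$ modulo $p$, put
\[
\hat t(k)=\frac1p\sum_{x\in\Z_p}t(x)e(-kx/p),\qquad D_t(\chi)=\sum_{k\in\Z_p^\ast}\hat t(k)\chi(k),\qquad\lambda(t)=\max_{\chi\ne\chi_0}|D_t(\chi)|.
\]

\begin{lemma}\label{diag}
We have $\Lambda_p(t)=4p(p-1)^{-2}\lambda(t)^2$.
\end{lemma}

\begin{proof}
On $\Z_p^\ast$ write $t=\sum_\chi t_\chi\chi$. By orthogonality,
\[
\Var_a\E_x[t(ax)g(x)]=\sum_{\chi\ne\chi_0}|t_\chi|^2|\E_x[\chi(x)g(x)]|^2.
\]
The maximum over real $g$ with $\E g^2=1$ is $\max_{\chi\ne\chi_0}|t_\chi|^2$. It is attained at a multiple of some $\operatorname{Re}\chi$, since $|t_\chi|=|t_{\bar\chi}|$. Gauss sums have modulus $\sqrt p$, so Fourier inversion gives $(p-1)|t_\chi|=\sqrt p\,|D_t(\chi)|$ for $\chi\ne\chi_0$.
\end{proof}

In particular, $\lambda(t)$ is unchanged if we alter $t(0)$ or dilate $t$ by a unit. The next lemma transfers lower bounds from the real line.

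\begin{lemma}\label{transfer}
If $t(x)=\psi(x/p)$ and $p$ is large, then $\lambda(t)\ge M_\psi(\log p)-O(V)$.
\end{lemma}

\begin{proof}
Let $A=\lfloor\sqrt p\rfloor$ and $G=T_Ac$, where $c$ is a real unit vector with $\|G\|=\|T_A\|$. Then $|G|\le\sqrt AV$, and $G$ has variation at most $A^{3/2}V$. So $G^2$ has variation at most $2pV^2$. Comparing its integral with a Riemann sum gives
\[
\|T_A\|^2-O(V^2)\le\frac1p\sum_{x\in\Z_p^\ast}G(x/p)^2=\frac{p-1}p\sum_\chi|t_\chi|^2\Big|\sum_ac_a\chi(a)\Big|^2\le\lambda(t)^2+O(V^2).
\]
The last step uses $t_{\chi_0}=O(V/p)$. Now apply Theorem~\ref{formula}.
\end{proof}

\subsection{A key upper bound}
We prepare with a lemma on sums over primes and a lemma on smooth numbers.

\begin{lemma}\label{sieve}
There is a set $\mathcal E$ of primes, with $O(X^{4/5})$ elements up to $X$, such that for $p\notin\mathcal E$, all $\chi\ne\chi_0$ modulo $p$, all real $\theta$ and all $(\log p)^{100}\le z\le p^{2/3}$,
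\begin{equation}\label{regular}
\sum_{q\le z}\chi(q)e(q\theta)\ll z^{0.99}.
\end{equation}
\end{lemma}

\begin{proof}
Consider $X<p\le2X$ with $X$ large, and $Q/2<z\le Q$ with $Q$ a power of 2. Round $z$ down to a multiple of $Q^{0.99}$, and $\theta\in[0,1)$ down to a multiple of $Q^{-1.01}$. This changes the sum by $O(Q^{0.99})$ and leaves $O(Q^{1.02})$ pairs $(z,\theta)$. Fix one pair and call the sum $S(\chi)$.

Let $h$ be the least integer with $Q^h\ge X^2$. Then $Q^h\le X^3$ and $h!\le(\log X)^h\le Q^{h/100}$. We have $S(\chi)^h=\sum_{n\le Q^h}c_n\chi(n)$ with $\sum|c_n|^2\le h!\,Q^h$. The large sieve \cite[Ch.~27]{Dav} gives
\[
\sum_{p\le2X}\sum_{\chi\ne\chi_0}|S(\chi)|^{2h}\ll(X^2+Q^h)\sum|c_n|^2\ll h!\,Q^{2h}.
\]
So $|S(\chi)|>Q^{0.99}$ occurs for $O(h!\,Q^{0.02h})=O(X^{0.09})$ primes. Summing over all pairs and over $Q\ll X^{2/3}$ gives $O(X^{0.77})$ primes. Now sum over dyadic $X$.
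\end{proof}

\begin{lemma}\label{smooth}
Let $L,y\ge2$. An arithmetic progression of $L$ distinct positive integers contains $O(L(\log y/\log L)^2)$ integers that are $y$-smooth.
\end{lemma}

\begin{proof}
We may assume that $y\le L^{1/4}$. Dividing by the common factor of the terms, we may also assume that each $m\le L$ divides at most $2L/m$ terms. Let $F(k)$ be the sum of $\log q$ over prime powers $q^j\mid k$ with $q\le y$ and $q^j\le\sqrt L$. Summing over the progression,
\[
\sum_kF(k)^2\le2L\sum_{q,q'\le y}\ \sum_{j,j'\ge1}\frac{\log q\log q'}{\operatorname{lcm}(q^j,q'^{j'})}\ll L\log^2y.
\]
A $y$-smooth $k\ge\sqrt L$ has $F(k)\ge\frac14\log L$. Indeed, either $F(k)=\log k$, or a single prime contributes at least $\log(\sqrt L/y)$. At most $\sqrt L$ terms are below $\sqrt L$, and the lemma follows.
\end{proof}

\begin{theorem}\label{key}
Let $2\le R\le p$ be an integer, let $\alpha\in\R$, and put $W(k)=(1+R\dist{k\alpha})^{-1}$. Suppose that
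\begin{itemize}
\item[(i)] $t(x)-t(x-1)=\Delta(x)+\mathrm{const}$ on $\Z_p$, with $\sum_x|\Delta(x)|\ll R$;
\item[(ii)] the sum of $W$ over any $R$ consecutive integers is $O(\log R)$;
\item[(iii)] $|\hat t(k)|\ll W(k)/(1+|k|/R)$ for $0<|k|<p/2$.
\end{itemize}
Then $\lambda(t)\ll\log R\log p$. If $p\notin\mathcal E$, then
\begin{equation}\label{keybound}
\lambda(t)\ll\log R\,(\log R+\log\log p).
\end{equation}
Under (Z), \eqref{keybound} holds for every $p$, provided that each point of the support of $\Delta$ is within distance 1 of a multiple of $p/R$.
\end{theorem}

\begin{proof}
Summing over blocks of length $R$ gives
\begin{equation}\label{l1}
\sum_{0<|k|\le x,\ |k|<p/2}|\hat t(k)|\ll\log R\log x\qquad(x\ge2).
\end{equation}
This proves the first assertion. It also proves \eqref{keybound} when $R>p^{1/10}$. So assume that $R\le p^{1/10}$, and put $y=(R\log p)^{100}$. We estimate the part of $D_t(\chi)$ with $0<k<p/2$; negative $k$ are treated in the same way. By (i),
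\begin{equation}\label{jumpform}
\hat t(k)=\phi(k)\sum_x\Delta(x)e(-kx/p),\qquad\phi(k)=\frac1{p(1-e(-k/p))},
\end{equation}
where $\phi(k)\ll1/k$ and $\phi'(k)\ll1/k^2$.

\emph{Large $k$.} By completion, as in the P\'olya--Vinogradov inequality, sums of $\chi(k)e(-kx/p)$ over subintervals of $[1,p]$ are $O(\sqrt p\log p)$. By partial summation, the terms $k>p^{2/3}$ contribute $O(Rp^{-1/6}\log p)=O(1)$.

\emph{Nonsmooth $k\le p^{2/3}$.} Write $k=mq$ with $q=P(k)>y$. For $K\le p^{2/3}$, the bound \eqref{regular} gives
\[
\sum_{k\le K,\ P(k)>y}\chi(k)e(k\theta)=\sum_{m<K/y}\chi(m)\sum_{\substack{y<q\le K/m\\q\ge P(m)}}\chi(q)e(qm\theta)\ll\sum_{m<K/y}(K/m)^{0.99}\ll Ky^{-0.01}.
\]
By \eqref{jumpform} and partial summation, these terms contribute $O(Ry^{-0.01}\log p)=O(1)$.

Now assume (Z) and the condition on the support. We can write $x/p=h/R+O(1/p)$ and absorb the error in the phase into $\phi$, keeping both bounds on $\phi$. So we need \eqref{regular} only for $\theta\in R^{-1}\Z$ and $y\le z\le p^{2/3}$. For $q\nmid R$, expand $e(q\theta)$ in characters $\xi$ modulo $R$. Each $\chi\xi$ is nonprincipal, so (Z) and the explicit formula \cite[Ch.~19]{Dav} give $\sum_{q\le z}\chi\xi(q)\ll z^{7/8}\log^2p$. The total is $O(Rz^{7/8}\log^2p)=O(z^{0.99})$, as required.

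\emph{Smooth $k$.} The terms $k\le y$ contribute $O(\log R\log y)$ by \eqref{l1}. For $x\ge y$ put $L=\lfloor x^{1/4}\rfloor$, and choose $1\le d\le RL$ with $\dist{d\alpha}\le1/(RL)$. On a progression with $L$ terms and difference $d$, the weight $W$ varies by a factor of at most 2. Since $dL\le x$, the integers in $(x,2x]$ can be covered by disjoint progressions of this kind inside $(x,3x]$. Lemma~\ref{smooth}, applied to each progression, gives
\[
\sum_{x<k\le2x,\ P(k)\le y}\frac{W(k)}{1+k/R}\ll\frac Rx\Big(\frac{\log y}{\log x}\Big)^2\sum_{x<k\le3x}W(k)\ll\log R\,\Big(\frac{\log y}{\log x}\Big)^2.
\]
The sum over $x=2^jy$, $j\ge0$, is $O(\log R\log y)$.
\end{proof}

\section{Applications to modular multiplication}\label{appl}
\subsection{The whole output}
\begin{theorem}\label{whole}
Let $t(x)=(x-p/2)/\sqrt{p^2/12-p/6}$ for $0<x<p$. Then $\Lambda_p(t)\gg(\log\log p)^2/p$ for all large $p$. The matching upper bound holds for $p\notin\mathcal E$, and under (Z) for all $p$.
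\end{theorem}

\begin{proof}
Up to a factor $\asymp1$ we may take $t(x)=\psi(x/p)$, where $\psi(x)=\{x\}-1/2$ jumps at 0. Lemma~\ref{transfer} and Theorem~\ref{jumps}(a) give $\lambda(t)\gg\log\log p$. Theorem~\ref{key} applies with $R=2$, $\alpha=0$ and $\Delta=-\mathbf 1_{\{0\}}$, because $\hat t=-\phi$ in \eqref{jumpform}. Lemma~\ref{diag} finishes the proof.
\end{proof}

\subsection{Individual bits}
Recall that $2^{B-1}<p<2^B$ and $s=\min(r,B+1-r)$.

\begin{theorem}\label{bits}
\begin{itemize}
\item[(a)] For all $p$ and $r$ we have $\Lambda_p(t_r)\ll s^2\log^2p/p$. For $p\notin\mathcal E$ and all $r$,
\[
\Lambda_p(t_r)\ll s^2(s+\log\log p)^2/p.
\]
Under (Z), this holds for every $p$ when $r\le B/2$.
\item[(b)] For fixed $r$ and all large $p$ we have $\Lambda_p(t_r)\gg_r(\log\log p)^2/p$.
\item[(c)] For every $\varepsilon>0$ there are $c,s_0>0$ with the following property. If $B$ and $r$ satisfy $s\ge s_0$, then
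\[
\Lambda_p(t_r)\ge c\min(s,\log\log p)^4/p
\]
for all but a proportion $\varepsilon$ of the primes with $B$ binary digits.
\end{itemize}
\end{theorem}

The proof rests on an exact formula for $|\hat t_r|$. Put
\[
N=2^r,\qquad R=2^s,\qquad p=uN+v\quad(0<v<N),\qquad v_\ast=\min(v,N-v).
\]
Let $\sigma(x)=(-1)^{\lfloor2x/N\rfloor}$ on $\Z$.

\begin{lemma}\label{dft}
For $p\nmid k$, let $U_1=N\dist{k/p}$ and $U_2=(p/N)\dist{kN/p}$. Then
\[
|\hat t_r(k)|=\frac{|\sin(\pi kv_\ast/p)|}{p\,|\sin(\pi k/p)\cos(\pi kN/(2p))|}\ll\frac1{(1+U_1)(1+U_2)}.
\]
\end{lemma}

\begin{proof}
Let $z=e(-k/p)$. Since $\sigma(x+N/2)=-\sigma(x)$ and $z^p=1$,
\[
(1+z^{N/2})\sum_{0\le x<p}\sigma(x)z^x=\sum_{0\le x<N/2}(1-\sigma(x+v))z^x.
\]
The coefficients on the right equal 2 on an interval of $v_\ast$ integers and vanish elsewhere. This proves the formula.

The cosine has modulus at least $\frac12|\sin(\pi kN/p)|\ge\dist{kN/p}$, and the ratio of the sines is at most $\min(N,\dist{k/p}^{-1})$. This gives the bounds $1/U_2$ and $1/(U_1U_2)$. As $t_r$ has $O(p/N)$ jumps, \eqref{jumpform} gives the bound $O(1/U_1)$. Together with $|\hat t_r|\le1$, these imply the inequality.
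\end{proof}

We call $r\le B/2$ the \emph{low} case and $r>B/2$ the \emph{high} case. In the low case $R=N$, and we put $t(x)=t_r(Nx\bmod p)$. In the high case $R/4<p/N<R/2$, and we put $t=t_r$. In both cases $\lambda(t)=\lambda(t_r)$.

\begin{proof}[Proof of Theorem~\ref{bits}(a) and (b)]
We check the hypotheses of Theorem~\ref{key}. In the high case, $t$ has $O(R)$ jumps, and we take $\alpha=N/p\asymp1/R$. In the low case,
\begin{equation}\label{step}
t(x)=\sigma(-p\lfloor Nx/p\rfloor),
\end{equation}
which jumps only at the points $\lceil hp/N\rceil$. Choose $\bar N$ with $N\bar N=1+h_0p$. Then $h_0$ is odd and $\hat t(k)=\hat t_r(k\bar N)$. We take $\alpha=\bar N/p=h_0/N+1/(Np)$.

In either case, as $k$ runs over $R$ consecutive integers, $k\alpha$ visits each arc of length $1/R$ at most $O(1)$ times. This gives (ii). Lemma~\ref{dft} gives (iii), and (a) follows from Lemma~\ref{diag}.

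For (b), formula \eqref{step} says that $t(x)=\psi(x/p)$, where $\psi$ is a nonconstant step function with mean zero and rational jump points. It depends only on $p\bmod N$, so there are finitely many such $\psi$ for each $r$. Apply Lemma~\ref{transfer} and Theorem~\ref{jumps}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bits}(c)]
We find many large Fourier coefficients at multiplicatively independent frequencies, and then align their phases with a Riesz product.

Fix a small $\delta>0$, and take $s_0$ large in terms of $\delta$. Put $X=2^{B-1}$ and $H=\min(B^{1/4},R^\delta)$. Note that $R\le2\sqrt X$ and $u\ge R/4$. Define
\[
\mathcal P=\{(n,l):1\le n\le H,\ n\text{ odd},\ 2H<l\le H^2,\ \gcd(n,l)=1\},
\]
\[
k(n,l)=\begin{cases}nu+l&\text{in the high case},\\lN-nv&\text{in the low case}.\end{cases}
\]
Since $N(nu+l)=np+(lN-nv)$, we have $\hat t(k(n,l))=\hat t_r(nu+l)$ in both cases. On $\mathcal P$ we have $R/4\le k(n,l)<X$.

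The integers $k(n,l)$ depend on $p$ only through one \emph{parameter}: $u$ in the high case and $v$ in the low case. The parameter ranges over an interval of $\asymp R$ integers. Let $p$ be a uniformly random prime in $(X,2X]$. The Brun--Titchmarsh inequality says that an interval of length $h\ge2d$ contains $O(h/(\varphi(d)\log(h/d)))$ primes in a reduced class modulo $d$. It shows that each value of the parameter has probability $O(1/R)$. It also shows that $\dist{2p/N}<\delta$ has probability $O(\delta)$. For this, use intervals of length $\delta N\gg\delta\sqrt X$ in the high case and classes modulo $N\ll\sqrt X$ in the low case. From now on assume that $\dist{2v/N}\ge\delta$.

\emph{Step 1: large coefficients.} Call an odd $n$ \emph{good} if $\dist{nv/N}\ge\delta/2$. Of two consecutive odd numbers, at least one is good. Let $(n,l)\in\mathcal P$ with $n$ good, and put $k=nu+l$ and $j=lN-nv$. Then $kN=np+j$, $0<k\le2np/N$ and $0<j\le lN$. Hence
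\[
|\sin(\pi k/p)|\le\frac{2\pi n}N,\qquad\Big|\cos\frac{\pi kN}{2p}\Big|=\Big|\sin\frac{\pi j}{2p}\Big|\le\frac{\pi lN}{2p},\qquad\frac{kv_\ast}p=\frac{nv_\ast}N+O\Big(\frac{H^2}R\Big).
\]
Lemma~\ref{dft} now gives
\begin{equation}\label{large}
|\hat t(k(n,l))|\gg\frac\delta{nl}.
\end{equation}
By Cauchy--Schwarz and $\sum_{n\le H}1/\varphi(n)\ll\log H$,
\begin{equation}\label{weight}
\sum_{(n,l)\in\mathcal P,\ n\text{ good}}\frac1{nl}\gg\log H\sum_{n\le H,\ n\text{ good}}\frac{\varphi(n)}{n^2}\gg\Big(\sum_{n\le H,\ n\text{ good}}\frac1n\Big)^2\gg\log^2H.
\end{equation}
The constants in \eqref{weight} do not depend on $\delta$.

\emph{Step 2: independence over $\mathbb Q$.} Fix $(n,l)\in\mathcal P$. As the parameter varies, $k(n,l)$ runs through a progression of $\asymp R$ positive integers. By Lemma~\ref{smooth}, it is $H^3$-smooth with probability $O(\delta^2)$. By Markov's inequality, the pairs with smooth $k(n,l)$ carry at most half of the sum in \eqref{weight}, except with probability $O(\delta^2)$. Discard this event. Let $\mathcal I$ be the set of values $k(n,l)$, for $(n,l)\in\mathcal P$ with $n$ good, that are not $H^3$-smooth.

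For distinct pairs in $\mathcal P$, an odd prime dividing both $k(n,l)$ and $k(n',l')$ divides $nl'-n'l$. This integer is nonzero and has modulus at most $H^3$. So the values forming $\mathcal I$ are distinct, and each has a prime factor that divides none of the others. By \eqref{large} and \eqref{weight},
\begin{equation}\label{mass}
\sum_{k\in\mathcal I}|\hat t(k)|\gg\delta\log^2H.
\end{equation}

\emph{Step 3: excluding coincidences modulo $p$.} Let $Y=X^{1/10}$ and
\[
\mathcal K=\{1\}\cup\{k(n,l):n,l\in\Z,\ |n|,|l|\le Y\}\subset(-p/2,p/2).
\]
We claim that $\hat t=O(1/Y)$ on the nonzero residues not represented in $\mathcal K$. Take $0<|k|<p/2$, let $n$ be the integer nearest to $kN/p$, and put $l=k-nu$. In the notation of Lemma~\ref{dft}, $|n|\le U_1+1$ and $|lN-nv|=NU_2$. So $|n|,|l|\le1+U_1+U_2$, and the claim follows from that lemma.

Consider all products $m=\prod_{\mathcal P}k(n,l)^{\epsilon(n,l)}$ with exponents in $\{-1,0,1\}$. Discard $p$ if there are such an $m$ and a $k\in\mathcal K$ with $m\equiv k\pmod p$ but $m\ne k$ in $\mathbb Q$. Once the parameter is fixed, the numerator of $m-k$ is a fixed nonzero integer of size $X^{O(H^3)}$. It has $O(H^3)$ prime factors above $X$. Since $|\mathcal P|\le H^3\le B^{3/4}$, the number of discarded primes is
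\[
O(R\,3^{H^3}Y^2H^3)\le X^{0.7+o(1)}.
\]

\emph{Step 4: aligning the phases.} For $k\in\mathcal I$ let $\omega_k=\hat t(k)/|\hat t(k)|$, and put
\[
\rho(\chi)=\prod_{k\in\mathcal I}\big(1+\operatorname{Re}(\omega_k\chi(k))\big)\ge0.
\]
For $\epsilon\in\{-1,0,1\}^{\mathcal I}$ write $m_\epsilon=\prod k^{\epsilon_k}$ and $|\epsilon|=\sum|\epsilon_k|$. Let $\E_\chi$ be the average over all characters modulo $p$. By Steps 2 and 3, $m_\epsilon\equiv1$ only for $\epsilon=0$. So $\E_\chi\rho=1$. Orthogonality also gives
\[
\E_\chi[\rho(\chi)D_t(\chi)]=\sum_\epsilon2^{-|\epsilon|}\Big(\prod_k\omega_k^{-\epsilon_k}\Big)\hat t(m_\epsilon\bmod p).
\]
The terms whose residue is not represented in $\mathcal K$ total $O(3^{H^3}/Y)=O(1)$. In every other term, Step 3 shows that $m_\epsilon$ is itself an integer in $\mathcal K$. Step 2 then forces all $\epsilon_k\ge0$, and (iii) gives $\hat t(m_\epsilon)\ll R/m_\epsilon$. Since $\sum_{k\in\mathcal I}1/k\le4H^3/R\le1/2$, the terms of this kind with $|\epsilon|\ge2$ total $O(H^6/R)=O(1)$. The term $\epsilon=0$ has modulus at most 1. The remaining terms have $m_\epsilon=k\in\mathcal I$, and therefore
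\[
\max_\chi|D_t(\chi)|\ge\frac12\sum_{k\in\mathcal I}|\hat t(k)|-O(1).
\]
By \eqref{mass}, the right side is $\gg\delta\log^2H$ and exceeds 2 when $s_0$ is large. As $|D_t(\chi_0)|=|t(0)-\hat t(0)|\le2$, the maximum occurs at a nonprincipal character. Thus
\[
\lambda(t_r)\gg\delta^3\min(s,\log B)^2
\]
with probability $1-O(\delta)$. Choose $\delta$ small in terms of $\varepsilon$ and apply Lemma~\ref{diag}.
\end{proof}

\section{Conclusions and open problems}
For waves, the optimal variance bound is given by an extremal problem over multiplicative functions, and its growth is controlled by the jumps of the profile. For modular multiplication we have found the optimal order for the whole output, for fixed low bits, and for bits with $s\asymp\log\log p$, outside the exceptional sets of primes stated above.

For the remaining bits our bounds do not match. In particular, for $s\asymp\log p$ they only place $p\Lambda_p(t_r)$ between the orders $(\log\log p)^4$ and $\log^4p$. We expect the lower bound to be correct for most primes, but we have not proved this.

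Our lower bounds concern the worst model. They rule out an architecture-free bound $O(1/p)$, but they are consistent with the rate $1/p$ observed in \cite{T} at random initialization. It would be interesting to know whether training can lead a standard network to the directions in which the larger variance occurs.

\end{document}
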